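\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=3cm,vmargin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\mE}{\mathcal{E}}
\newcommand{\mH}{\mathcal{H}_K}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mD}{\mathcal{D}_M}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mN}{\mathcal{N}_\infty}
\newcommand{\CX}{\mathcal{C}(\mathcal{X})}
\renewcommand{\hat}[1]{\widehat{#1}}

\begin{document}

\begin{center}
{\Large\bf A Short Proof of the Feasibility of\\[4pt] Distributed Kernel Regression}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
Distributed kernel regression (DKR) fits a regularized kernel estimator on each of $m$ data segments and averages the truncated fits. Xu, Zhang and Li (2015) gave a bound on its generalization error that covers convex Lipschitz losses and allows $m$ to diverge. We derive their bound from a single application of Hoeffding's inequality, by treating the $m$ local estimators as one hypothesis fitted to the whole sample. The resulting bound has smaller constants and holds for every sample size, and its confidence term depends on the total sample size instead of the local one. Like the original proof, ours uses a truncation property that all the usual regression losses have. We show by example that the bound is false without it. The same argument gives consistency for Gaussian kernels on continuous domains, which the original capacity condition excludes.
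\end{abstract}

\section{Introduction}

When a dataset is too large for one machine, a simple remedy is to divide its $N$ observations into $m$ segments of size $n=N/m$, analyze the segments separately, and average the results. Since larger datasets call for more machines, a guarantee for this strategy should remain valid when $m$ grows with $N$.

Such guarantees have been obtained in several settings. Zhang et al.~\cite{ZDW} and Lin et al.~\cite{LGZ} treated kernel ridge regression, where the local estimators have a closed form. Xu, Zhang and Li \cite{XZL} studied distributed kernel regression (DKR) with a general convex Lipschitz loss. Their main result \cite[Theorem 3]{XZL} bounds the generalization error by a term of order $n^{-1/(2+s)}$ plus a penalty term, where $s$ is a capacity exponent. Later analyses obtain faster rates from additional structure. Liu et al.~\cite{LDW} assume a smooth loss and restrict $m$, while Lian and Guo \cite{LG} work with a quadratic approximation of the risk. We know of no published simplification of the theorem in \cite{XZL}.

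The proof in \cite{XZL} passes through the empirical risk of the averaged estimator on the full sample. Each local estimator must then be evaluated on the data of the other machines. This leads to a three-part error decomposition, a further five-part decomposition for each machine, and six deviation estimates. In addition, the per-machine estimates are derived for a fixed machine and then used for all machines at the same confidence level, a step that needs its own justification.

To see how this work can be avoided, suppose that the loss is bounded and that each machine picks its estimator from a finite set $G$. A union bound over the machines and the elements of $G$ controls all local deviations between expected and empirical risk, with probability $1-\delta$, at the level
\[
\sqrt{\frac{\log|G|+\log(m/\delta)}{n}}.
\]
Because of the $\log m$, this does not give the theorem. One can remove the $\log m$ by turning the single-machine tail bound into a moment bound and then estimating the average over machines, at the price of a second probabilistic argument. Instead, regard the list of local choices as one element of $G^m$. For a fixed list, the average of the local deviations is a mean of $N$ independent terms. A union bound over $G^m$ therefore controls it at the level
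\[
\sqrt{\frac{m\log|G|+\log(1/\delta)}{N}}
=\sqrt{\frac{\log|G|}{n}+\frac{\log(1/\delta)}{N}}.
\]
For a convex loss, this average is all that matters.

In this paper, we turn that observation into a proof of the theorem of \cite{XZL}. Apart from one use of convexity, the proof for $m$ machines has exactly the steps of the elementary covering argument for one machine \cite{CS,SC}. Its ingredients are known. Uniform convergence over lists of hypotheses is the device used by Baxter \cite{Baxter} for multi-task learning, and we apply it to $m$ identical tasks. Confidence terms depending on the total sample size are familiar in that field \cite{MPR}, and product classes also appear in the study of separately trained agents \cite{HKS}. The convexity step is noted in \cite[Section 3.1]{XZL} and used in \cite{LDW}. Our handling of truncation is the standard one for clipped estimators \cite{SHS,SC}. What we add is that these ingredients give the full DKR bound in one step.

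Section 2 fixes the notation and recalls the algorithm. Section 3 contains the proof. Section 4 gives two examples concerning the assumptions, on which the proof does not depend, and Section 5 closes the paper. All references to \cite{XZL} are to the arXiv preprint.

\section{Distributed Kernel Regression}

\subsection{Notations}

Let $\mX\subset\mathbb{R}^d$ be compact, let $M>0$, and let $\rho$ be a distribution on $\mathcal{Z}=[-M,M]\times\mX$. The sample $S$ consists of $N$ independent draws $z_i=(y_i,x_i)$ from $\rho$. For a loss $\ell$ and a subsample $Q$, the expected and empirical risks are
\[
\mE(f)=\int_{\mathcal{Z}}\ell(f,z)\,d\rho,
\qquad
\mE_Q(f)=\frac{1}{|Q|}\sum_{z_i\in Q}\ell(f,z_i),
\]
and $f_\rho$ denotes a minimizer of $\mE$. We write $\CX$ for the continuous functions on $\mX$, and $\mH\subset\CX$ for the reproducing kernel Hilbert space of a continuous positive semidefinite kernel $K$, with norm $\|\cdot\|_K$. Put
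\[
\mB_R=\{f\in\mH:\|f\|_\infty\le R\},
\qquad
\mD=\{f\in\CX:\|f\|_\infty\le M\}.
\]
The truncation $T_M[f]=\max\{-M,\min\{f,M\}\}$ maps $\CX$ into $\mD$, fixes each element of $\mD$, and does not increase distances in $\|\cdot\|_\infty$.

The covering number $\mN(\mF,\gamma)$ is the least number of closed $\|\cdot\|_\infty$-balls of radius $\gamma$, centered in $\CX$, that cover $\mF$. Requiring open balls or centers in $\mF$ can only increase this number, so our results also hold under those conventions.

\subsection{The DKR Algorithm}

Given $\lambda\ge0$, $p>0$ and $N=mn$, DKR has three steps.
\begin{enumerate}
\item Divide $S$ into segments $S_1,\dots,S_m$ of size $n$, independently of the observed values.
\item On machine $j$, compute $\hat f_j=T_M[f_j]$, where
\[
f_j\in\arg\min_{f\in\mH}\big\{\mE_{S_j}(f)+\lambda\|f\|_K^p\big\}.
\]
\item Return $\bar f=\frac1m\sum_{j=1}^m\hat f_j$.
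\end{enumerate}
As in \cite{XZL}, the minimizers are taken to exist. Any measurable choice among them is allowed.

\section{Consistency of DKR}

\subsection{Preliminaries and Assumptions}

The conditions of \cite{XZL} are the following.
\begin{enumerate}
\item[A1] $f_\rho\in\mD$.
\item[A2] The loss is nonnegative and convex in $f$. There is an $L>0$ such that $|\ell(f,z)-\ell(g,z)|\le L\|f-g\|_\infty$ for all $f,g\in\CX$ and $z\in\mathcal{Z}$.
\item[A3] $\mH$ is dense in $\CX$. There are $C_0,s>0$ such that $\log\mN(\mB_1,\gamma)\le C_0\gamma^{-s}$ for all $\gamma>0$.
\end{enumerate}
The analysis in \cite{XZL} also relies on the truncation property
\begin{equation}\label{T}
\mE_{S_j}(\hat f_j)\le\mE_{S_j}(f_j)+\lambda\|f_j\|_K^p,
\qquad j=1,\dots,m. \tag{T}
\end{equation}
A stronger inequality is attributed there to the definition of $\hat f_j$, in the proof of Theorem 2. Property \eqref{T} holds whenever $\ell(T_M[f],z)\le\ell(f,z)$ for all $f$ and $z$. Since $|y|\le M$, truncation moves $f(x)$ toward $y$ without passing it. Hence \eqref{T} is automatic for every convex function of the residual $f(x)-y$ that is minimal at zero. This includes the quadratic, absolute and $\varepsilon$-insensitive losses, which are all the losses used in \cite{XZL}. We list \eqref{T} explicitly because the theorem is false without it (Section \ref{ex1}).

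To state that theorem, let $V(n,\delta)=C_0(8LMn^{1/(2+s)})^s+\log(1/\delta)$ and
\[
T_1(n,\delta)=V(n,\delta/2)+\log(2/\delta),
\qquad
T_2(n,\delta)=\sqrt{V(n,\delta/2)}+\sqrt{\log(2/\delta)}.
\]
Fix any $f_0\in\mH$ with $\|f_0-f_\rho\|_\infty\le1/N$. Theorem 3 of \cite{XZL} asserts that, for large $N$ and any $0<\delta<1$, with probability at least $1-\delta$,
\begin{equation}\label{target}
\mE(\bar f)-\mE(f_\rho)\le
24LM\left(\frac{T_1(n,\delta/4)}{n}+\frac{T_2(n,\delta/4)}{\sqrt n}\right)
+\frac{2+L}{n^{1/(2+s)}}+2\lambda\|f_0\|_K^p.
\end{equation}

\subsection{Generalization Analysis}

The only result we quote for the proof of \eqref{target} is Hoeffding's inequality \cite[Theorem 2]{Hoeffding}.

\begin{lemma}\label{hoeffding}
If $W$ is the average of $N$ independent random variables with values in $[-b,b]$, then $\mathbb{P}\{\mathbb{E}W-W\ge t\}\le\exp\{-Nt^2/(2b^2)\}$ for every $t>0$.
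\end{lemma}

The variables need not be identically distributed, so we may use a different function on each segment.

\begin{proposition}\label{main}
Assume A1, A2 and \eqref{T}. Let $\mF\subset\mD$ be a nonrandom set that always contains $\hat f_1,\dots,\hat f_m$, and let $\log\mN(\mF,\gamma)\le H$. For $0<\delta<1$, put
\[
t=\sqrt8\,LM\sqrt{\frac Hn+\frac{\log(1/\delta)}{N}}.
\]
Then, for any $f\in\mH$, with probability at least $1-\delta$,
\[
\mE(\bar f)-\mE(f_\rho)\le t+2L\gamma+L\|f-f_\rho\|_\infty+\lambda\|f\|_K^p.
\]
\end{proposition}

\begin{proof}
Let $G$ be the set of centers of a $\gamma$-cover of $\mF$ with $|G|\le e^H$. After truncating the centers, we may assume $G\subset\mD$. For a fixed list $(g_1,\dots,g_m)\in G^m$, the quantity
\[
\frac1m\sum_{j=1}^m\big[\mE_{S_j}(g_j)-\mE_{S_j}(f_\rho)\big]
=\frac1N\sum_{j=1}^m\sum_{z_i\in S_j}\big[\ell(g_j,z_i)-\ell(f_\rho,z_i)\big]
\]
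is an average of $N$ independent variables with values in $[-2LM,2LM]$. By Lemma \ref{hoeffding} and a union bound, outside an event of probability at most $e^{mH}e^{-Nt^2/(8L^2M^2)}=\delta$, every list in $G^m$ satisfies
\begin{equation}\label{lists}
\frac1m\sum_{j=1}^m\big[\mE(g_j)-\mE(f_\rho)\big]
\le\frac1m\sum_{j=1}^m\big[\mE_{S_j}(g_j)-\mE_{S_j}(f_\rho)\big]+t.
\end{equation}
Choose a list with $\|g_j-\hat f_j\|_\infty\le\gamma$ for all $j$. Replacing each $g_j$ by $\hat f_j$ changes each side of \eqref{lists} by at most $L\gamma$. By convexity, it follows that
\[
\mE(\bar f)-\mE(f_\rho)
\le\frac1m\sum_{j=1}^m\big[\mE(\hat f_j)-\mE(f_\rho)\big]
\le\frac1m\sum_{j=1}^m\big[\mE_{S_j}(\hat f_j)-\mE_{S_j}(f_\rho)\big]+t+2L\gamma.
\]
Finally, \eqref{T}, the minimality of $f_j$ and A2 give, for every $j$,
\[
\mE_{S_j}(\hat f_j)\le\mE_{S_j}(f)+\lambda\|f\|_K^p
\le\mE_{S_j}(f_\rho)+L\|f-f_\rho\|_\infty+\lambda\|f\|_K^p.\qedhere
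\]
\end{proof}

\subsection{Generalization Bound of DKR}

It remains to insert the covering number supplied by A3.

\begin{theorem}[Generalization Error]\label{thm}
Assume A1--A3 and \eqref{T}, and let $H_n=C_0(LMn^{1/(2+s)})^s$. For all $m,n\ge1$, $\lambda\ge0$ and $0<\delta<1$, with probability at least $1-\delta$,
\begin{equation}\label{ours}
\mE(\bar f)-\mE(f_\rho)\le
\sqrt8\,LM\sqrt{\frac{H_n}{n}+\frac{\log(1/\delta)}{N}}
+\frac{2}{n^{1/(2+s)}}+\frac LN+\lambda\|f_0\|_K^p.
\end{equation}
In particular, \eqref{target} holds with probability at least $1-\delta$ for every $N$.
\end{theorem}

\begin{proof}
The set $\mB_M=M\mB_1$ is dense in $\mD$, because $\mH$ is dense in $\CX$ and the ball $\mD$ is the closure of its interior. Finitely many closed balls that cover $\mB_M$ therefore cover $\mD$, and so
\begin{equation}\label{cover}
\log\mN(\mD,\gamma)\le C_0(M/\gamma)^s.
\end{equation}
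Proposition \ref{main} with $\mF=\mD$, $\gamma=n^{-1/(2+s)}/L$, $H=H_n$ and $f=f_0$ gives \eqref{ours}. This implies \eqref{target} term by term, since $H_n+\log(1/\delta)\le V(n,\delta/8)\le T_2(n,\delta/4)^2$ and $N\ge n\ge n^{1/(2+s)}$.
\end{proof}

The proof of the main theorem is now complete. Compared with \eqref{target}, the bound \eqref{ours} has $\sqrt8$ in place of $24$, no $T_1$ term, and half the penalty term. Its dependence on $\delta$ is through $\log(1/\delta)/N$, so the confidence term benefits from the data on all machines. The Lipschitz condition was used only for functions bounded by $M+1/N$. The theorem thus applies to the quadratic loss as well, with $L=4M+2$.

Condition A3 deserves a comment. It is stated in \cite{XZL} for the ball of the supremum norm, and in that form it forces $\mX$ to be finite. Indeed, given $k$ points of $\mX$, the set $\mD$ contains $2^k$ functions realizing all patterns of values $\pm M$ at those points. No ball of radius $M/2$ contains two of them, so \eqref{cover} gives $k\log2\le2^sC_0$. The capacity condition known for common kernels is instead
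\begin{equation}\label{rkhs}
\log\mN\big(\{f\in\mH:\|f\|_K\le1\},\gamma\big)\le C_0\gamma^{-s},
\qquad\gamma>0.
\end{equation}
For example, Gaussian kernels satisfy \eqref{rkhs} for every $s>0$, with a suitable $C_0$ \cite{Zhou}. If A3 is read in this way, then \eqref{target} is false (Section \ref{ex2}), and the capacity term has to depend on $\lambda$. Proposition \ref{main} does not use A3, and it yields such a bound directly.

\begin{corollary}\label{cor}
Assume A1, A2 and \eqref{rkhs}, and let $\ell(T_M[f],z)\le\ell(f,z)$ for all $f$ and $z$. For $\lambda>0$, put $R=(LM/\lambda)^{1/p}$. Then, for any $f\in\mH$ and $0<\delta<1$, with probability at least $1-\delta$,
\begin{align*}
\mE(\bar f)-\mE(f_\rho)\le{}&
5L\left(\frac{C_0M^2R^s}{n}\right)^{\frac1{2+s}}
+LM\sqrt{\frac{8\log(1/\delta)}{N}}\\
&+L\|f-f_\rho\|_\infty+\lambda\|f\|_K^p.
\end{align*}
\end{corollary}

\begin{proof}
Comparing $f_j$ with the zero function gives
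\[
\lambda\|f_j\|_K^p\le\mE_{S_j}(0)-\mE_{S_j}(f_j)\le\mE_{S_j}(0)-\mE_{S_j}(\hat f_j)\le LM.
\]
Hence Proposition \ref{main} applies with $\mF=\{T_M[g]:\|g\|_K\le R\}$ and $H=C_0(R/\gamma)^s$. Take $\gamma=(C_0M^2R^s/n)^{1/(2+s)}$, so that $M\sqrt{H/n}=\gamma$. The claim follows from $\sqrt{u+v}\le\sqrt u+\sqrt v$ and $2+\sqrt8\le5$.
\end{proof}

Under the assumptions of Corollary \ref{cor}, if $\mH$ is dense in $\CX$, then DKR is consistent whenever $\lambda\to0$ and $n\lambda^{s/p}\to\infty$, however fast $m$ grows. If $f_\rho\in\mH$, the choice $\lambda=n^{-1/(2+s+s/p)}$ gives an error of order $n^{-1/(2+s+s/p)}$ in probability. For Gaussian kernels, this establishes the rate arbitrarily close to $n^{-1/2}$ that is announced in \cite{XZL}.

\section{Examples}

The two examples below justify the way we have stated the assumptions. In both, $L=M=1$, $\rho$ is uniform on $\mathcal{Z}$, and $f_\rho=f_0=0$. For fixed $C_0$, $s$ and $\delta$, the right side of \eqref{target} then depends only on $n$ and tends to zero as $n\to\infty$.

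\subsection{The Truncation Property}\label{ex1}

We show that A1--A3 without \eqref{T} do not imply \eqref{target}, even for large $N$. Let $\mX=\{a,b\}$, $\lambda=1$ and $p=2$. For a parameter $B\ge1$, take $\ell(f,z)=|f(x)-h(z)|$, where $h(y,a)=\max\{y,B^2y\}$ and $h(y,b)=0$. Let $K$ be the reproducing kernel of the Hilbert norm
\[
\|f\|_K^2=B^{-4}f(a)^2+B^4\big(f(b)-f(a)/B\big)^2
\]
on $\mathbb{R}^{\mX}$. Both conditional medians of $h$ are zero, so $f_\rho=0$. Since $\mB_1=[-1,1]^2$, Conditions A1--A3 hold with $C_0=2$ and $s=1$ for every $B$. Set $\delta=1/2$, and fix $n$ so that the right side of \eqref{target} is less than $1/10$.

Write $J(f)=\mE_{S_1}(f)+\|f\|_K^2$. From $J(f_1)\le J(0)\le B^2$ we get $|f_1(b)-f_1(a)/B|\le1/B$. As $h\ge-1$, any $f$ with $f(a)\le-2$ has $J(f)>J(0)$. Thus $f_1(a)>-2$ and $\hat f_1(b)\ge-3/B$ for every sample.

Let $A$ be the event that, among the observations in $S_1$ with $x=a$, positive responses outnumber the others. Conditioning on all but one observation shows that a tie has probability at most $1/2$, so $\mathbb{P}(A)\ge1/4$ by symmetry. On $A$, let $u$ be the least of these positive responses, and set $g(a)=uB^2$ and $g(b)=uB$. Then
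\[
J(0)-|f_1(a)|\le J(f_1)\le J(g)\le J(0)-uB^2/n+B+1.
\]
For each sample in $A$, it follows that $f_1(a)/B\to\infty$, and hence $\hat f_1(b)\to1$, as $B\to\infty$. The law of the sample does not depend on $B$, so by Fatou's lemma we can fix $B$ with $\mathbb{E}\hat f_1(b)>1/5$. By the law of large numbers,
\[
\mE(\bar f)-\mE(f_\rho)\ge|\bar f(b)|/2\ge1/10
\]
with probability tending to one as $m\to\infty$. Therefore \eqref{target} fails for all large $N=mn$.

\subsection{The Capacity Condition}\label{ex2}

We next show that \eqref{target} fails if the covering bound in A3 is replaced by \eqref{rkhs}. Take $\mX=[0,1]$, the absolute loss, and $K(x,x')=1+\min\{x,x'\}$, so that $\|f\|_K^2=f(0)^2+\int_0^1(f')^2$. This space is dense in $\CX$. Functions in its unit ball satisfy $\|f\|_\infty\le\sqrt2$ and $|f(x)-f(x')|\le|x-x'|^{1/2}$, and the class of all such functions has $\log\mN\le C_0\gamma^{-2}$ for some $C_0$ \cite{KT}. Direct integration gives $\mE(f)-\mE(0)=\frac12\int_0^1f^2$ when $\|f\|_\infty\le1$.

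Let $m=1$ and $\lambda=0$, and take the usual minimizer in the span of the functions $K(x_i,\cdot)$. It interpolates the data and is linear between neighboring design points. On a gap with end responses $y$ and $y'$, the mean of its square is $(y^2+yy'+y'^2)/3$, whose expectation given the design is $2/9$. The gaps have expected total length $(N-1)/(N+1)$. For $N\ge19$, the generalization error therefore has mean at least $1/10$. Since it is at most $1/2$, it exceeds $1/20$ with probability at least $1/10$. This contradicts \eqref{target} for $\delta=1/20$ and large $N$.

\section{Conclusion}

We have obtained the generalization bound of \cite{XZL}, in a sharper form, from one concentration inequality applied to lists of local estimators. Passing from one machine to $m$ machines multiplies both the logarithm of the covering number and the number of observations by $m$. The two factors cancel, so a diverging number of machines needs no separate treatment. The argument shows that averaging preserves the single-machine rate. Rates in terms of $N$, such as those of \cite{ZDW,LGZ,LG}, rest on further properties of the loss and are not addressed here.

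\end{document}
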